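\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically optimal multiword multiplication of vectors by a fixed
matrix over large prime fields in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

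\begin{document}
\maketitle

\begin{abstract}
We study the number of multiply--adds needed to compute $Ax\bmod p$ by means of
floating-point matrix--vector products that incur no rounding error, when the
matrix $A$ is fixed and may be preprocessed. Let $p$ have $b$ bits and the
significand $t$ bits. For $b\gg t$, multiword methods use about $4(b/t)^2$
multiply--adds per coefficient of $A$, and multimodular methods about $4b/t$.
We first prove that no method, linear or not, that treats the rows of $A$
separately can go below $(4-o(1))b/t$, as $t$, $b/t$, and the average length of
the dot products grow. We then show that mixing the rows lowers the cost to
$(1+o(1))b/t$. This is the number of words needed to store a coefficient, and it
is optimal. The result holds as $t\to\infty$, for all primes with
$b\gg\log^2t\log\log t$ and all matrices whose dimensions exceed a fixed power
of $bt$. For such matrices, one multiply--add per coefficient suffices for
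primes of up to $t-O(\log^2t\log\log t)$ bits. The construction decomposes $x$
in a multiquadratic ring and aligns the unwanted conjugates in a small subspace.
Its simplest case applies a $\mu\times\nu$ matrix to a two-word vector with
$\mu\nu+\mu+\nu-1$ products instead of $2\mu\nu$, which for large $p$ is optimal
among identities of its kind. The algorithms need a one-time precomputation for
each prime. Our results are asymptotic, and we claim no speedup in double
precision.
\end{abstract}

\noindent\textbf{Key words.} matrix multiplication, multiword decomposition,
finite fields, floating-point arithmetic, lower bounds, interference alignment

\smallskip
\noindent\textbf{AMS subject classifications.} 65Y20, 68W30, 68Q17, 11Y16

\section{Introduction}\label{s:intro}

We consider the exact computation of
\begin{equation}\label{eq:goal}
  C=AB\bmod p,\qquad A\in\F_p^{m\times k},\quad B\in\F_p^{k\times n},
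\end{equation}
for a prime $p$ of $b$ bits. Computer algebra libraries reduce
\eqref{eq:goal} to floating-point matrix products, whose operands are integers
small enough for a $t$-bit significand to hold every intermediate
result~\cite{DGP}. In Krylov methods such as the block Wiedemann
algorithm~\cite{Cop94}, the same $A$ is applied to a long sequence of vectors.
It can therefore be converted once to any convenient form, and what matters is
the number of multiply--adds per coefficient of $A$ and per column $x$ of $B$.

One multiply--add suffices when $b$ is below $t/2$. For larger primes,
Berthomieu, Graillat, Lesnoff, and Mary~\cite{BGLM} split $A$ into $u$ words and
$B$ into $v$ words, with $b/u+b/v$ slightly below $t$, and form all $uv$
products. They compare this with the multimodular approach based on the Chinese
remainder theorem (CRT)~\cite{DGLS}, which needs about $4b/t$ products. The
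comparison raises the question of the least possible cost. A coefficient of $A$
fits in about $b/t$ words, so for large primes a factor four separates these
methods from the obvious lower bound.

In this article, we answer the question asymptotically, for algorithms that
process $B$ one column at a time and whose floating-point products are free of
rounding errors. The answer depends on whether the rows of $A$ may be mixed.
\begin{itemize}
\item Suppose that each row of $A$ is treated separately, as in the methods
above. Then $(4-o(1))b/t$ multiply--adds per coefficient are necessary as $t$,
$b/t$, and the average length of the dot products tend to infinity
(Theorem~\ref{thm:rowwise}). The encodings of whole rows and columns, and the
final reconstruction, may be arbitrary functions.
\item Suppose that rows may be mixed, and let $\Lambda=\log^2t\log\log t$. For
large $t$, every prime $p\ge5$, and $m,k$ above a fixed power of $bt$,
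\[
  \frac bt\Bigl(1+O\Bigl(\frac{\Lambda}{t}+\frac{\Lambda}{b}\Bigr)\Bigr)
\]
multiply--adds per coefficient suffice (Theorem~\ref{thm:main}). After
precomputations that depend on $p$ and $A$, all other work is of lower order.
A counting argument shows that the leading term cannot be improved.
\end{itemize}

The idea of the second result is to remove the factor $v$ from the cost $uv$.
We cut $A$ into $q\times q$ tiles and prove, for a tile $T$, an identity
\begin{equation}\label{eq:identity}
  Tx=\sum_{l=1}^{L}a_l(T)\,\xi_l(x)\,\zeta_l\pmod p,
\end{equation}
where the $a_l$ are linear forms, the $\zeta_l$ are constant vectors, and the
$\xi_l(x)$ are integers of size roughly $p^{1/v}$. The usual splitting gives
$L=vq^2$. We obtain $L\le(1+\eta)q^2$ with $q$ polynomial in $v/\eta$. To do so,
we take as words the coordinates of an element of a number ring of degree $v$.
One conjugate of this element carries the value of $x$. We arrange for the
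other $v-1$ conjugates to contribute so few distinct terms that $\eta q^2$ extra
products cancel them all.

Section~\ref{s:old} defines the cost model, recalls the existing algorithms, and
proves the lower bounds. Section~\ref{s:new} presents the new algorithms.
Section~\ref{s:comp} relates them to earlier work, and Section~\ref{s:concl}
lists some open questions.

\section{Existing algorithms and their limitations}\label{s:old}

Logarithms are in base two, $p\ge5$ is prime, and $b$ is its bitsize, so that
$2^{b-1}<p<2^b$. When an element of $\F_p$ is used as an integer, we mean its
representative in $\{0,\dots,p-1\}$.

\subsection{Schemes and their cost}

Let $W$ be an integer matrix and $\xi$ an integer vector. If $|W||\xi|\le2^t$
componentwise, then every partial sum of $W\xi$ is a floating-point number, and
$W\xi$ is computed exactly in any order of summation.

\begin{definition}\label{def:scheme}
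A \emph{scheme} for $\F_p^{m\times k}$ consists of two maps
$A\mapsto(W_1,\dots,W_r)$ and $x\mapsto(\xi_1,\dots,\xi_r)$, defined on
$\F_p^{m\times k}$ and $\F_p^k$. The $W_i$ are integer matrices and the $\xi_i$
integer vectors, of fixed dimensions, such that
\begin{enumerate}
\item $|W_i||\xi_i|\le2^t$ componentwise, for all $A$, $x$, and $i$;
\item $Ax\bmod p$ is a function of $(W_1\xi_1,\dots,W_r\xi_r)$.
\end{enumerate}
Its \emph{cost} is the total number of coefficients of the $W_i$, that is, the
number of multiply--adds. A scheme is \emph{row-wise} if it applies one scheme
for $\F_p^{1\times k}$ to each row of $A$.
\end{definition}

Applying a scheme to all columns of $B$ turns the $W_i\xi_i$ into
matrix--matrix products. The definition requires neither linearity nor
efficiency of the conversions. This only strengthens the lower bounds; for our
algorithms we will bound the conversion costs as well.

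\begin{proposition}\label{prop:count}
Every scheme for $\F_p^{m\times k}$ has cost at least $mk(\log p)/(t+2)$.
\end{proposition}

\begin{proof}
A coefficient of $W_i$ that is multiplied by zero for every $x$ can be replaced
by zero. The others lie in $[-2^t,2^t]$, so each coefficient takes at most
$2^{t+2}$ values. The $W_i$ determine $Ax\bmod p$ for all $x$, hence they
determine $A$, which takes $p^{mk}$ values.
\end{proof}

\subsection{Multiword and multimodular products}

Suppose that the inner dimension is cut into blocks of length $\lambda$. The
$(u,v)$-product of~\cite{BGLM} costs $uv$ per coefficient and requires roughly
$\lambda p^{1/u+1/v}\le2^t$. For $b\gg t$ and $\log\lambda\ll t$, the best choice
is $u\approx v\approx2b/t$. Karatsuba or Toom--Cook evaluation replaces $uv$ by
$u+v-1$, at the price of larger words. The multimodular product costs about
\begin{equation}\label{eq:crt}
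  \frac{4\log p+2\log k}{t-\log\lambda}
\end{equation}
per coefficient~\cite[Section~5.2]{BGLM}, provided that there are enough coprime
moduli of about $(t-\log\lambda)/2$ bits. All these schemes are row-wise.

\subsection{A lower bound for row-wise schemes}

A row-wise scheme obtains $\langle a,x\rangle\bmod p$, for a row $a$, from
products $f_j(a)g_j(x)$ that are summed in groups. We first bound the
information that these operands must carry. Below, $a$ and $x$ are uniform in
$\F_p^k$ and $\Hh$ denotes Shannon entropy.

\begin{proposition}\label{prop:entropy}
Let $f_j,g_j\colon\F_p^k\to\R$, for $j=1,\dots,K$, each take at most $2^w$
values. Let $P_1,\dots,P_R$ be a partition of $\{1,\dots,K\}$ and put
\[
  o(a,x)=\Bigl(\sum_{j\in P_i}f_j(a)g_j(x)\Bigr)_{1\le i\le R}.
\]
Let $\ell=\log p$ and $0<\eps<1$. Assume that $\langle a,x\rangle\bmod p$ is a
function of $o(a,x)$, and that $o$ takes at most $2^{\eps^3k\ell}$ values. Then
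\begin{align}
  \sum_j\min\bigl(\Hh(f_j),\Hh(g_j)\bigr)&\ge(1-\eps)^2k\ell,\label{eq:two}\\
  \sum_j\bigl(\Hh(f_j)+\Hh(g_j)\bigr)&\ge4(1-\eps)k\bigl((1-\eps)\ell-w\bigr).
  \label{eq:four}
\end{align}
\end{proposition}

\begin{proof}
Put $\ell'=(1-\eps)\ell$ and $k'=(1-\eps)k$. For a set of indices $I$, write
$f_I=(f_j(a))_{j\in I}$. For a subspace $U\subseteq\F_p^k$, let $a_U$ be the
restriction of $\langle a,\cdot\rangle$ to $U$, so that $\Hh(a_U)=\ell\dim U$.

\emph{Step 1: the subspace almost determined by $f_I$.} Define
\[
  \Psi_I(U)=\Hh(f_I,a_U)-\eps\ell\dim U,\qquad \psi(I)=\min_U\Psi_I(U).
\]
Let $I\subseteq I'$. The pair $(f_I,a_{U\cap U'})$ is a function of $(f_I,a_U)$
and also of $(f_{I'},a_{U'})$. Submodularity of entropy thus gives
\[
  \Psi_{I'}(U+U')+\Psi_I(U\cap U')\le\Psi_I(U)+\Psi_{I'}(U').
\]
Hence, if $U$ minimizes $\Psi_I$ and $U'$ minimizes $\Psi_{I'}$, then $U+U'$
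minimizes $\Psi_{I'}$. It follows that $\Psi_I$ has a largest minimizer $U(I)$,
and that $U(I)\subseteq U(I')$. Let $u(I)=\dim U(I)$. From
$\Hh(f_I,a_U)\ge\ell\dim U$, and by comparison with $U=0$, we get
\begin{equation}\label{eq:sandwich}
  \ell'u(I)\le\psi(I)\le\Hh(f_I).
\end{equation}
Define $\Psi^*_I$, $\psi^*$, and $u^*$ in the same way from the $g_j$ and $x$.

\emph{Step 2: complementary sets.} Let $J$ be the complement of $I$. We claim
that
\begin{equation}\label{eq:compl}
  u(I)+u^*(J)\ge k'.
\end{equation}
Let $Y$ be a nonempty fiber of $g_J$, let $x_0\in Y$, and let $V$ be the linear
span of $Y$. For $x\in Y$, the difference $o(a,x)-o(a,x_0)$ involves only
indices in $I$. Thus $f_I$ and $o(a,x_0)$ determine $\langle a,x\rangle$ for all
$x\in Y$, and so $\Hh(a_V\mid f_I)\le\eps^3k\ell$. With $U=U(I)$, the inequality
$\Psi_I(U)\le\Psi_I(U+V)$ yields
\[
  \eps\ell\,\dim\bigl((U+V)/U\bigr)\le\Hh(a_V\mid f_I,a_U)\le\eps^3k\ell.
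\]
On each fiber of $g_J$, the class of $x$ modulo $U$ therefore takes at most
$p^{\eps^2k}$ values. This class determines $x_{U^\perp}$, so
$\Hh(x_{U^\perp}\mid g_J)\le\eps^2k\ell$. Consequently
\[
  \Hh(g_J)-\eps\ell\,u^*(J)\le\psi^*(J)\le\Psi^*_J(U^\perp)
  \le\Hh(g_J)+\eps^2k\ell-\eps\ell\bigl(k-u(I)\bigr),
\]
which is \eqref{eq:compl}. Taking $I=\{j:\Hh(f_j)\le\Hh(g_j)\}$ and using
\eqref{eq:sandwich} for both $u$ and $u^*$ proves \eqref{eq:two}.

\emph{Step 3: removing one index.} From now on assume $\ell'>w$, since
otherwise \eqref{eq:four} is trivial. Fix $I$ and let $U=U(I)$. For $j\in I$ put
$\partial_j\psi=\psi(I)-\psi(I\setminus j)$, and define $\partial_ju$ likewise.
Evaluating $\Psi_I$ at $U(I\setminus j)$ shows that
$\partial_j\psi\le\Hh(f_j)\le w$. The number $\partial_ju$ is a nonnegative
integer. If it is zero, then $U(I\setminus j)=U$ and
$\partial_j\psi=\Hh(f_j\mid f_{I\setminus j},a_U)$. In all cases,
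\[
  \partial_j\psi\le\Hh(f_j\mid f_{I\setminus j},a_U)+w\,\partial_ju.
\]
By the chain rule, these conditional entropies sum to at most
$\Hh(f_I\mid a_U)=\psi(I)-\ell'u(I)$. Therefore
\begin{equation}\label{eq:local}
  \ell'u(I)-w\sum_{j\in I}\partial_ju\le\psi(I)-\sum_{j\in I}\partial_j\psi.
\end{equation}

\emph{Step 4: averaging.} Let $I$ contain each index independently with
probability $\delta$. The expectations $\bar u(\delta)$ and $\bar\psi(\delta)$
of $u(I)$ and $\psi(I)$ are polynomials in $\delta$. Differentiating them shows
that the two sums in \eqref{eq:local} have expectations $\delta\bar u'(\delta)$
and $\delta\bar\psi'(\delta)$ (the Margulis--Russo formula). Hence
\[
  \ell'\bar u-w\delta\bar u'\le\bar\psi-\delta\bar\psi'.
\]
By \eqref{eq:sandwich}, $\psi(\emptyset)=0$, and $u(I)=0$ whenever $|I|\le1$. So
$\bar\psi(0)=0$ and $\bar u=O(\delta^2)$. We divide by $\delta^2$ and integrate
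over $(0,1)$, using
$\int\bar u/\delta^2=\int\bar u'/\delta-\bar u(1)$, to obtain
\[
  (\ell'-w)\int_0^1\frac{\bar u'(\delta)}{\delta}\,d\delta-\ell'\bar u(1)
  \le\bar\psi'(0)-\bar\psi(1).
\]
Again by \eqref{eq:sandwich}, we have $\ell'\bar u(1)\le\bar\psi(1)$ and
$\bar\psi'(0)=\sum_j\psi(\{j\})\le\sum_j\Hh(f_j)$. Thus
\begin{equation}\label{eq:pet}
  (\ell'-w)\int_0^1\frac{\bar u'(\delta)}{\delta}\,d\delta\le\sum_j\Hh(f_j),
\end{equation}
and the same holds for $\bar u^*$ and the $g_j$.

\emph{Step 5: conclusion.} By \eqref{eq:compl},
$\bar u(\delta)+\bar u^*(1-\delta)\ge k'$. Both polynomials are nondecreasing on
$[0,1]$ and vanish at $0$, so both are at least $k'$ at $1$ and are strictly
increasing. Let $\delta(y)$ and $\delta^*(y)$ be their inverses, for $0<y<k'$.
Then $\delta^*(k'-y)\le1-\delta(y)$. After a change of variables, the integral
in \eqref{eq:pet} and its analogue for $\bar u^*$ sum to at least
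\[
  \int_0^{k'}\Bigl(\frac1{\delta(y)}+\frac1{\delta^*(k'-y)}\Bigr)dy
  \ge\int_0^{k'}\Bigl(\frac1{\delta(y)}+\frac1{1-\delta(y)}\Bigr)dy\ge4k'.
\]
This proves \eqref{eq:four}.
\end{proof}

Inequality \eqref{eq:pet} is modeled on the lower bound for priority encoding
transmission~\cite{ABELS}, where data recoverable from any fraction $\delta$ of
the packets must be expanded by a factor $1/\delta$. Here the recoverable data
depend on the set $I$ and are only approximately determined; Steps 1 and 3 deal
with these two difficulties.

\begin{theorem}\label{thm:rowwise}
Consider a row-wise scheme whose dot products have average length at least
$\lambda>4$, and let $\eps=(4/\lambda)^{1/3}$. Its cost is at least
\[
  mk\,\frac{1-\eps}{t+4}\,
  \max\Bigl(2(1-\eps)\log p,\ 4\bigl((1-\eps)\log p-t-2\bigr)\Bigr).
\]
In particular, it is at least $(2-o(1))mkb/t$ as $\lambda,t,b\to\infty$, and at
least $(4-o(1))mkb/t$ if moreover $b/t\to\infty$.
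\end{theorem}

\begin{proof}
Let $K$ be the cost for one row. We may assume $K(t+4)\le4k\log p$, since
otherwise the bound holds. There are at most $K/\lambda$ dot products, each
taking at most $2^{t+2}$ values, and $K(t+2)/\lambda\le\eps^3k\log p$. Discard
the products in which a factor is identically zero. For the others,
$h_j=\max|f_j|$ and $h_j'=\max|g_j|$ are positive integers with
$h_jh_j'\le2^t$. Thus $f_j$ and $g_j$ take at most $3h_j$ and $3h_j'$ values, and
$\Hh(f_j)+\Hh(g_j)\le t+4$. Apply Proposition~\ref{prop:entropy} with $w=t+2$.
\end{proof}

By \eqref{eq:crt}, the constant $4$ is attained when $\log\lambda=o(t)$,
$\log k=o(b)$, and enough moduli exist. Some hypothesis on $\lambda$ is needed:
with dot products of length one, about $2kb/t$ multiplications by $1$ pass both
$a$ and $x$ to the reconstruction.

Proposition~\ref{prop:entropy} also covers other arithmetics. For instance, with
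8-bit integer operands and exact accumulation, \eqref{eq:four} gives at least
$(1-o(1))b/4$ multiply--adds per coefficient as $\lambda,b\to\infty$.

\section{New multiword algorithms}\label{s:new}

To go below the bound of Theorem~\ref{thm:rowwise} with long dot products, we
must combine different rows of $A$. We will use identities of the following
form.

\begin{definition}\label{def:identity}
An \emph{identity} of shape $\mu\times\nu$, length $L$, and height $h$ consists
of linear forms $a_l$ on $\F_p^{\mu\times\nu}$, maps
$\xi_l\colon\F_p^\nu\to\Z\cap[-h,h]$, and vectors $\zeta_l\in\F_p^\mu$, for
$l=1,\dots,L$, such that \eqref{eq:identity} holds for all
$T\in\F_p^{\mu\times\nu}$ and $x\in\F_p^\nu$.
\end{definition}

\subsection{Multiword decomposition in a multiquadratic ring}

Let $v=2^e$ with $e\ge1$. We represent residues by small algebraic integers, as
in polynomial modular number systems~\cite{BIP} and the
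$\theta$-representation of~\cite{HvdH}. We need a ring with many quadratic
subrings, and it must be available for every $p$.

\begin{lemma}\label{lem:field}
There are positive integers $d_1,\dots,d_e\le(e+2)^4$ that are nonzero squares
modulo $p$ and of which no nonempty subproduct is a square in $\Z$.
\end{lemma}

\begin{proof}
Let $p_0,\dots,p_e$ be the $e+1$ smallest primes other than $p$. They are at
most $(e+2)^2$. Number them so that $p_0$ is a nonsquare modulo $p$, if any of
them is. For $i\ge1$, take $d_i=p_i$ if $p_i$ is a square modulo $p$, and
$d_i=p_0p_i$ otherwise. The prime $p_i$ divides $d_i$ exactly once and divides
no other $d_j$.
\end{proof}

The field $\Q(\sqrt{d_1},\dots,\sqrt{d_e})$ then has degree $v$, with basis
$\omega_S=\prod_{i\in S}\sqrt{d_i}$ for $S\subseteq\{1,\dots,e\}$. Its Galois
group $G=\{\pm1\}^e$ acts by changing the signs of the square roots. Let $\cO$
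be the subring of elements with integer coordinates. A choice of square roots of
the $d_i$ modulo $p$ defines a ring homomorphism $\varphi\colon\cO\to\F_p$.

For $Z$ in the field, let $\tau(Z)$ be its coordinate on $\omega_\emptyset=1$,
and let $\|Z\|=\max_{\sigma\in G}|\sigma Z|$. This norm is submultiplicative,
and
\begin{equation}\label{eq:trace}
  v\,\tau(Z)=\sum_{\sigma\in G}\sigma Z,\qquad|\tau(Z)|\le\|Z\|.
\end{equation}
Put $\Gamma=\sum_S\omega_S=\prod_i(1+\sqrt{d_i})$, so that
$\log\Gamma=O(e\log(e+1))$. An element whose coordinates are at most $M$ in
absolute value has norm at most $\Gamma M$.

More than $p$ elements of $\cO$ have all their coordinates in
$\{0,\dots,\lfloor p^{1/v}\rfloor\}$, so two of them have the same image under
$\varphi$. Their difference $\pi$ satisfies
\begin{equation}\label{eq:pi}
  \pi\ne0,\qquad\varphi(\pi)=0,\qquad\|\pi\|\le\Gamma p^{1/v}.
\end{equation}
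We fix $\pi$ and decompose residues with Algorithm~\ref{alg:decomp}.

\begin{algorithm}[ht]
\caption{Multiword decomposition in $\cO$}\label{alg:decomp}
\DontPrintSemicolon
\KwIn{$x\in\{0,\dots,p-1\}$ and $\pi$ satisfying \eqref{eq:pi}.}
\KwOut{$X\in\cO$ with $\varphi(X)=x$.}
Compute the rational coordinates of $x/\pi$\;
Round each of them to a nearest integer, which gives $Y\in\cO$\;
$X=x-\pi Y$\;
\end{algorithm}

\begin{lemma}\label{lem:decomp}
Algorithm~\ref{alg:decomp} is correct, and $\|X\|\le\Gamma^2p^{1/v}/2$.
\end{lemma}

\begin{proof}
We have $\varphi(X)=x$ because $\varphi(\pi)=0$. Moreover $X=\pi(x/\pi-Y)$, and
$\|x/\pi-Y\|\le\Gamma/2$.
\end{proof}

\subsection{Multiword multiplication of tiles}

We first describe the case $v=2$. Decompose $x_1,\dots,x_\nu$ as
$X_1,\dots,X_\nu$, and take a small $\theta\in\cO$. The trace of
$\sum_\gamma X_\gamma\theta^\gamma$ is an integer of size about $\sqrt p$.
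Modulo $p$ it equals
\[
  \sum_\gamma x_\gamma y^\gamma+\sum_\gamma x'_\gamma z^\gamma,
\]
where $y$ and $z$ are the images of $\theta$ and its conjugate, and the
$x'_\gamma$ are unwanted residues. Give row $\rho$ the weight $z^\rho$. The
useful terms then involve $\mu\nu$ distinct monomials $y^\gamma z^\rho$, whereas
the unwanted terms involve only $\mu+\nu-1$ monomials $z^{\gamma+\rho}$. As
$\theta$ varies, $y$ and $z$ behave as independent variables, so interpolation
separates the two kinds.

For general $v$ we do this in $c$ quadratic subrings at once. Given subsets
$S_1,\dots,S_c$ of $\{1,\dots,e\}$, define for $\sigma\in G$
\[
  J(\sigma)=\{j:\sigma\omega_{S_j}=-\omega_{S_j}\}.
\]

\begin{proposition}\label{prop:identity}
Let $\mu,\nu\ge1$ and $\kappa=\mu+\nu-1<p$. Assume that $J(\sigma)\ne\emptyset$
for all $\sigma\ne1$. Then there is an identity of shape $\mu^c\times\nu^c$ with
\[
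  L\le(\mu\nu)^c\sum_{\sigma\in G}\Bigl(\frac{\kappa}{\mu\nu}\Bigr)^{|J(\sigma)|},
  \qquad h=\tfrac12\,\nu^c(\kappa\Gamma)^{\nu c}\,\Gamma^2p^{1/v}.
\]
\end{proposition}

\begin{proof}
Index the columns by $\gamma\in\{1,\dots,\nu\}^c$ and the rows by
$\rho\in\{0,\dots,\mu-1\}^c$. Let $X_\gamma$ be the decomposition of $x_\gamma$.
For a point $P=(\alpha_1,\beta_1,\dots,\alpha_c,\beta_c)$ of the grid
$\{0,\dots,\kappa\}^{2c}$, put
\[
  \theta_j=\alpha_j+\beta_j\omega_{S_j},\qquad y_j=\varphi(\theta_j),\qquad
  z_j=\varphi(\alpha_j-\beta_j\omega_{S_j}).
\]
With multi-index notation, define
\[
  \xi_P(x)=\tau\Bigl(\sum_\gamma X_\gamma\theta^\gamma\Bigr)\in\Z,\qquad
  \zeta_P=(z^\rho)_\rho.
\]
Since $\|\theta_j\|\le\kappa(1+\omega_{S_j})\le\kappa\Gamma$,
Lemma~\ref{lem:decomp} and \eqref{eq:trace} give $|\xi_P(x)|\le h$.

The element $\varphi(\sigma\theta_j)$ equals $z_j$ if $j\in J(\sigma)$, and
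$y_j$ otherwise. Applying $\varphi$ to \eqref{eq:trace}, we thus get in $\F_p$
\begin{equation}\label{eq:expand}
  v\,\xi_P(x)\,z^\rho=\sum_{\sigma\in G}\sum_\gamma\varphi(\sigma X_\gamma)
  \prod_{j\notin J(\sigma)}y_j^{\gamma_j}z_j^{\rho_j}
  \prod_{j\in J(\sigma)}z_j^{\gamma_j+\rho_j}.
\end{equation}
Let $\cM_\sigma$ be the set of formal monomials in the $y_j$ and $z_j$ that
occur in the term $\sigma$ as $\gamma$ and $\rho$ vary. It has
$(\mu\nu)^{c-|J(\sigma)|}\kappa^{|J(\sigma)|}$ elements. The set $\cM_1$
consists of the distinct monomials $y^\gamma z^\rho$, which are divisible by
every $y_j$. For $\sigma\ne1$, the monomials of $\cM_\sigma$ miss at least one
$y_j$, so $\cM_\sigma$ is disjoint from $\cM_1$. Let
$\cM=\bigcup_\sigma\cM_\sigma$ and $L=|\cM|$.

We claim that the elements of $\cM$ are linearly independent as functions from
the grid to $\F_p$. A nontrivial combination of them is a nonzero polynomial of
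degree at most $\kappa$ in each pair $(y_j,z_j)$. The linear substitution
$(\alpha_j,\beta_j)\mapsto(y_j,z_j)$ is invertible, because $p$ is odd and
$\varphi(\omega_{S_j})\ne0$. We thus obtain a nonzero polynomial of degree at
most $\kappa$ in each $\alpha_j$ and each $\beta_j$. It cannot vanish on the
grid, since $0,\dots,\kappa$ are distinct modulo $p$.

Hence there is a set $\Omega$ of $L$ grid points at which the evaluation matrix
of $\cM$ is invertible. Given $T$, define $(a_P(T))_{P\in\Omega}$ as the solution
of
\[
  \sum_{P\in\Omega}a_P(T)\,M(P)=
  \begin{cases}
    v\,T_{\rho\gamma}&\text{if }M=y^\gamma z^\rho\in\cM_1,\\
    0&\text{if }M\in\cM\setminus\cM_1.
  \end{cases}
\]
It depends linearly on $T$. Multiply \eqref{eq:expand} by $a_P(T)$ and sum over
$\Omega$. All terms with $\sigma\ne1$ vanish. After dividing by $v$, we are left
with $\sum_Pa_P(T)\xi_P(x)z^\rho=\sum_\gamma T_{\rho\gamma}x_\gamma$.
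\end{proof}

The sum in Proposition~\ref{prop:identity} is the weight enumerator of a binary
linear code. A random code makes it close to $1$.

\begin{corollary}\label{cor:identity}
\leavevmode
\begin{enumerate}
\item[(a)] If $p\ge\mu+\nu$, there is an identity of shape $\mu\times\nu$,
length at most $\mu\nu+\mu+\nu-1$, and height $O_{\mu,\nu}(\sqrt p)$.
\item[(b)] Let $v=2^e\ge2$ and $0<\eta\le1/2$. There is an identity of shape
$q\times q$ with
\[
  q\le2(v/\eta)^{5.2},\qquad L\le(1+\eta)q^2,\qquad
  \log h\le\frac bv+O\Bigl(e\log(e+1)\log\frac v\eta\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $e=c=1$ and $S_1=\{1\}$.

For (b), take $\mu=\nu=2$, so that $\kappa=3<p$, and let
$c=\lceil\log(v/\eta)/\log(8/7)\rceil$ and $q=2^c$. The bound on $q$ follows
from $1/\log(8/7)<5.2$. Choose the $S_j$ independently and uniformly. For
$\sigma\ne1$, the events $j\in J(\sigma)$ are independent and have probability
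$1/2$. The expectation of $(3/4)^{|J(\sigma)|}$ is therefore
$(7/8)^c\le\eta/v$. Some choice thus satisfies
$\sum_{\sigma\ne1}(3/4)^{|J(\sigma)|}\le\eta$. Since $\eta<1$, none of these
$J(\sigma)$ is empty. Proposition~\ref{prop:identity} gives $L\le(1+\eta)4^c$
and $h=(18\Gamma^2)^c\,\Gamma^2p^{1/v}/2$.
\end{proof}

Algorithm~\ref{alg:product} applies such an identity to a large matrix. Its
correctness follows by summing \eqref{eq:identity} along each row of tiles. The
$\xi_l$ are evaluated once per column of tiles, and the $\zeta_l$ are used once
per row of tiles. For large matrices the work per vector is therefore
concentrated in line~\ref{line:main}.

\begin{algorithm}[ht]
\caption{Multiword product with aligned conjugates}\label{alg:product}
\DontPrintSemicolon
\KwIn{An identity of shape $q\times q$; $A$, cut into $m'\times k'$ tiles
$A_{ij}\in\F_p^{q\times q}$; and $x$, cut into $k'$ pieces $x_j\in\F_p^q$.}
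\KwOut{The $m'$ pieces $c_i\in\F_p^q$ of $Ax\bmod p$.}
\For{$l=1$ \KwTo $L$}{
  $A^{(l)}=\bigl(a_l(A_{ij})\bigr)_{ij}$\tcp*{Once, for all vectors $x$}
  $\xi^{(l)}=\bigl(\xi_l(x_j)\bigr)_j$\;
  $y^{(l)}=A^{(l)}\xi^{(l)}\bmod p$\nllabel{line:main}\;
}
\For{$i=1$ \KwTo $m'$}{
  $c_i=\sum_ly^{(l)}_i\zeta_l\bmod p$\;
}
\end{algorithm}

\subsection{Discussion on the cost of the algorithms}

Line~\ref{line:main} performs at most $(1+\eta)mk$ products of a residue by an
integer bounded by $h$. Splitting the $A^{(l)}$ into $u$ words thus costs
$(1+\eta)u$ per coefficient, in place of $uv$. To avoid rounding $u$ up to an
integer, we pack several rows together by Kronecker substitution, as
in~\cite{DFS}, before splitting them.

\begin{lemma}\label{lem:pack}
Let $1\le s\le w$ be integers. Let $M$ be an $m'\times\lambda'$ integer matrix
with coefficients in $[0,2^b)$, where $w$ divides $m'$ and $2\lambda'h<2^s$.
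There is an integer matrix $W$ with $m'(b+s)/w$ rows, $\lambda'$ columns, and
coefficients in $[0,2^w)$, with the following property. For every integer vector
$\xi$ with coefficients in $[-h,h]$, we have $|W||\xi|<2^{w+s-1}$, and $M\xi$ can
be recovered from $W\xi$ in $O(m'(b+s))$ bit operations.
\end{lemma}

\begin{proof}
Let $Q=2^{b+s}$. For each group of $w$ rows $M_0,\dots,M_{w-1}$, the row
$\sum_iQ^iM_i$ has coefficients in $[0,2^{w(b+s)})$. Write it in base $2^w$ as
$\sum_{0\le j<b+s}2^{wj}W_j$, and take the $W_j$ as rows of $W$. The bound on
$|W||\xi|$ is immediate. Moreover
\[
  \sum_j2^{wj}W_j\xi=\sum_iQ^iM_i\xi,\qquad|M_i\xi|<Q/2.
\]
The $M_i\xi$ are thus the balanced digits in base $Q$ of the left-hand side.
Since $s\le w$, forming this sum and extracting its digits takes $O(w(b+s))$ bit
operations.
\end{proof}

We can now prove the main result. Recall that $\Lambda=\log^2t\log\log t$.

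\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $t_0$ such that the following holds. Let
$t\ge t_0$, let $p\ge5$ be a prime of bitsize $b$, and let $m,k\ge(bt)^C$. Then
there is a scheme for $\F_p^{m\times k}$ of cost at most
\begin{equation}\label{eq:main}
  mk\,\frac bt\Bigl(1+O\Bigl(\frac\Lambda t+\frac\Lambda b\Bigr)\Bigr),
\end{equation}
all of whose dot products have length at least $t^4$. Given $(bt)^{O(1)}$ bits
of data that depend only on $p$ and $t$, its matrices are computed from $A$ in
$mk(bt)^{O(1)}$ bit operations. For each $x$, computing its vectors and
reconstructing $Ax\bmod p$ takes $O(mkb/t^2)$ bit operations.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $N=bt$. Apply Corollary~\ref{cor:identity}(b) with
$b\le v<2b$ and $\eta=1/N$. For $t\ge4$ this gives $q\le N^{11}$ and
$\log h=O(\log^2N\log\log N)$. Let $C\ge44$ be an integer, to be fixed below. We
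distinguish two cases.
\begin{itemize}
\item If $b\le t^4$, put $\lambda=N^4$.
\item If $b>t^4$, put $b'=\lfloor\sqrt b\rfloor$ and $\lambda=(b't)^C$. Here
$N^{1/2}\le b't\le N^{3/4}$.
\end{itemize}
In both cases $N^4\le\lambda\le N^{C-11}$. Let $s$ be the least integer with
$2^s>4\lambda h$. Then $s=O(\Lambda)$ in the first case, and $s=O(\log^3b)$ in
the second. Put $w=t-s$ in the first case and $w=b'-1-s$ in the second. If $t_0$
is large enough in terms of $C$, then $s\le w\le N$.

\emph{Reduction.} Pad with zeros so that $q$ divides $k$ and $qw$ divides $m$.
This multiplies $mk$ by $1+O(1/N)$. We run Algorithm~\ref{alg:product}, in which
$m'=m/q$ and $k'=k/q$ are at least $N^{C-11}\ge\lambda$. For
line~\ref{line:main}, we cut the columns of each $A^{(l)}$ into blocks of
between $\lambda$ and $2\lambda$ columns, and apply Lemma~\ref{lem:pack} to each
block. The resulting matrices $W$ have in total
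\begin{equation}\label{eq:entries}
  E=Lm'k'\,\frac{b+s}{w}\le mk\bigl(1+O(1/N)\bigr)\frac{b+s}{w}
\end{equation}
coefficients. It remains to compute the integer products $W\xi$.

\emph{First case.} Here $|W||\xi|<2^{t-1}$, so these are admissible
floating-point products, of length at least $\lambda\ge t^4$. The cost is $E$,
and \eqref{eq:entries} gives \eqref{eq:main}.

\emph{Second case.} Let $p'$ be a prime of bitsize $b'$. The coefficients of $W$
lie in $[0,p')$, and $|W\xi|<2^{b'-2}<p'/2$. It thus suffices to compute
$W\xi\bmod p'$. Both dimensions of $W$ are at least $\lambda=(b't)^C$, so we can
do this recursively.

Call $mkb$ the size of a problem. By \eqref{eq:entries}, the subproblems have
total size
\[
  Eb'\le mkb\,\bigl(1+O(1/N)\bigr)\Bigl(1+\frac sb\Bigr)\frac{b'}{b'-1-s}
  =mkb\,\bigl(1+O(b^{-1/3})\bigr).
\]
The successive bitsizes $b=b_0,b_1,\dots,b_d$ satisfy
$b_{i+1}=\lfloor\sqrt{b_i}\rfloor$, with $b_{d-1}>t^4$ and $t^2\le b_d\le t^4$.
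Hence $\sum_{i<d}b_i^{-1/3}=O(1/t)$, and the problems at any depth have total
size at most $mkb(1+O(1/t))$. At depth $d$ the first case applies. As
$b_d\ge t^2$, it costs $(1+O(\Lambda/t))/t$ per unit of size. This proves
\eqref{eq:main}.

\emph{Conversions.} Consider one level of the recursion. The identity is
described by $N^{O(1)}$ bits, and each of its maps is evaluated in $N^{O(1)}$
bit operations. Forming the matrices $W$ therefore takes $mkN^{O(1)}$ bit
operations. Summing over the levels proves the claims on the data and on the
preprocessing.

For each $x$, computing the $\xi^{(l)}$, reducing them modulo $p'$ if needed,
and forming the $c_i$ takes $O((m+k)N^{C_0})$ bit operations, where $C_0$ does
not depend on $C$. This is $O(mk/N^2)$ once we fix $C\ge C_0+2$. Unpacking the
results, reducing them modulo $p$, and adding up the blocks takes
$O((b+s)^2)=O(N^2)$ bit operations per row of each block. In total this is
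$O(Lm'k'N^2/\lambda)=O(mk/N^2)$. Depth $i$ thus needs $O(b_i^{-3}t^{-2})$ bit
operations per unit of size, and the sum over all depths is $O(mkb/t^2)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $m,k\ge(bt)^C$. If $t\to\infty$ and $b/\Lambda\to\infty$, the least cost of a
scheme for $\F_p^{m\times k}$ is $(1+o(1))mkb/t$. Moreover, there is an absolute
constant $C'$ such that cost $mk$ suffices whenever $t\ge t_0$ and
$b\le t-C'\Lambda$.
\end{corollary}

\begin{proof}
The first claim combines Theorem~\ref{thm:main} and
Proposition~\ref{prop:count}. For $b\le t$, the bound \eqref{eq:main} is
$mk(b+O(\Lambda))/t$, which gives the second.
\end{proof}

\begin{remark}\label{rem:pre}
The data in Theorem~\ref{thm:main} comprise modular square roots, the subsets
$S_j$, the points $\Omega$ with the inverse of their evaluation matrix, the
primes $p'$, and the elements $\pi$. All but the last can be found in randomized
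time $(bt)^{O(1)}$; note that the grid has only $q^4$ points. Finding $\pi$ is a
short vector problem in dimension $v$, for which we know no polynomial-time
algorithm. When $b\le t^{3/2}$ this can be avoided. Take
$\sqrt b\le v<2\sqrt b$ and apply the LLL algorithm~\cite{LLL} to $\ker\varphi$,
a lattice of determinant $p$. It returns a nonzero $\pi$ with coordinates at
most $2^vp^{1/v}$. The first case of the proof then gives \eqref{eq:main} with
$\Lambda+\sqrt b$ in place of $\Lambda$, with a polynomial-time precomputation.
\end{remark}

\subsection{Optimality of the two-word identity}

We finally show that small height forces large tiles.

\begin{proposition}\label{prop:tile}
Every identity of shape $\mu\times\nu$ and height $h$, with $3\le2h+1<p$, has
length
\[
  L\ge\mu\nu+(\mu-1)+(D-\nu),\qquad\text{where }
  D=\Bigl\lceil\frac{\nu\log p}{\log(2h+1)}\Bigr\rceil.
\]
\end{proposition}

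\begin{proof}
Discard the indices for which $\xi_l$ is identically zero. Let
$V\subseteq\F_p^L$ be the span of the vectors $\xi(x)=(\xi_l(x))_l$. Taking for
$T$ the matrices with a single coefficient $1$ shows that $x=\chi(\xi(x))$ for a
linear map $\chi\colon V\to\F_p^\nu$. By linearity,
$\sum_la_l(T)y_l\zeta_l=T\chi(y)$ for all $y\in V$. Let $V_0=\ker\chi$, and let
$U$ be the span of the vectors
\[
  z*y=\bigl(\langle z,\zeta_l\rangle y_l\bigr)_l,\qquad z\in\F_p^\mu,\ y\in V_0.
\]
The vectors $(a_l(T))_l$ form a space of dimension $\mu\nu$ orthogonal to $U$.
Hence $L\ge\mu\nu+\dim U$.

No coordinate $l$ vanishes on all of $V_0$. Otherwise $\xi_l(x)\bmod p$ would be
a nonzero linear form in $x$ taking fewer than $p$ values. The $\zeta_l$ span
$\F_p^\mu$, so we can choose a set $I$ of $\mu-1$ indices for which they are
independent. For $l\in I$, take $y\in V_0$ with $y_l\ne0$, and take $z$
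orthogonal to the other $\zeta_{l'}$ with $l'\in I$ but not to $\zeta_l$. These
vectors $z*y$ show that $U$ projects onto $\F_p^I$.

Now let $z\ne0$ be orthogonal to all $\zeta_l$ with $l\in I$, and let
$J=\{l:\langle z,\zeta_l\rangle\ne0\}$. The coordinates of $\xi(x)$ in $J$
determine $\langle z,Tx\rangle$ for all $T$, hence they determine $x$. The
projection of $V$ on $J$ thus contains $p^\nu$ vectors with coordinates in
$[-h,h]$. A subspace of dimension $D'$ contains at most $(2h+1)^{D'}$ such
vectors, since some $D'$ coordinates determine the others. So this projection
has dimension at least $D$, and that of $V_0$ has dimension at least $D-\nu$.
The vectors $z*y$ with $y\in V_0$ therefore span a subspace of $U$ of dimension
at least $D-\nu$ that vanishes on $I$. Hence $\dim U\ge(\mu-1)+(D-\nu)$.
\end{proof}

For fixed $\mu$ and $\nu$, height $O(\sqrt p)$, and $p$ large enough, we have
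$D\ge2\nu$. The length in Corollary~\ref{cor:identity}(a) is then exactly
optimal. Similarly, an identity of shape $q\times q$ with $2h+1\le p^{1/v}$,
$v\ge2$, and $L\le(1+\eta)q^2$ must have $q\ge(v-1)/\eta$. The tile size in
Corollary~\ref{cor:identity}(b) is polynomial in this bound.

\section{Comparison with the state of the art}\label{s:comp}

\subsection{Comparison with multiword and multimodular approaches}

Table~\ref{tab:summary} collects the leading terms of the costs. The new scheme
saves a factor four over the multimodular product. By
Theorem~\ref{thm:rowwise}, no row-wise scheme with long dot products can match
it in either regime. The error term in \eqref{eq:main} does not grow with $b$,
so the result also covers primes for which the word-size moduli run out. For
$\Lambda\ll b\ll t$, the compressed products of Dumas, Fousse, and
Salvy~\cite{DFS} spend at least about $2b$ bits of the significand per residue,
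whereas Theorem~\ref{thm:main} spends $(1+o(1))b$.

\begin{table}[ht]
\centering
\caption{Multiply--adds per coefficient of $A$ and per vector: leading terms for
large $t$, large matrices, and long dot products, neglecting $\log\lambda$ and
$\log k$.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & $b$ slightly below $t$ & $b\gg t$\\
\midrule
Multiword product \cite{BGLM} & $4$ & $4(b/t)^2$\\
Karatsuba (left) and multimodular (right) products & $3$ & $4b/t$\\
Lower bound, row-wise schemes (Theorem~\ref{thm:rowwise}) & $2$ & $4b/t$\\
\midrule
New scheme (Theorem~\ref{thm:main}) & $1$ & $b/t$\\
Lower bound, all schemes (Proposition~\ref{prop:count}) & $1$ & $b/t$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:rowwise} is an analogue of the classical fact that
multiplication in a field extension of degree $v$ needs $2v-1$
products~\cite{FZ}. That result concerns algebraic algorithms, while
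Theorem~\ref{thm:rowwise} allows the reductions and carries on which multiword
and multimodular methods rely.

\subsection{Link with fast rectangular multiplication}

The concatenated variant of~\cite{BGLM} treats the $v$ words of $x$ as $v$
columns, so fast rectangular multiplication can be applied to it. It follows
from the work of Brockett and Dobkin~\cite{BD} that, for fixed $v$, a
$q\times q$ by $q\times v$ product needs only $q^2+o(q^2)$ multiplications.
Together with Lemma~\ref{lem:pack}, this gives another route to the leading term
$b/t$ when $b/t$ is fixed, although we have not seen this consequence stated.
Coppersmith~\cite{Cop82} obtained $O(q^2\log^2q)$ multiplications for
$v\le q^{0.172}$; see~\cite{Thin} for recent work on the rank of such thin
products.

A rank bound alone does not give the error term in \eqref{eq:main}, because the
constants of the algorithm consume bits of the significand.
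Corollary~\ref{cor:identity}(b) controls the length, the tile size, and the
height together. Our identities are also not rectangular multiplication
algorithms: they do not compute the product of $T$ with each word, but only the
one combination needed modulo $p$. With two words, they use $14$ and $23$
products for tiles of order $3$ and $4$, where the algorithms of Hopcroft and
Kerr~\cite{HK} use $15$ and $26$.

Our optimality statements concern one column at a time. If many columns of $B$
are available together, fast matrix multiplication can lower the cost per column
further.

\subsection{Link with interference alignment}

Choosing monomials so that unwanted terms overlap is the principle of
interference alignment, as used by Cadambe and Jafar~\cite{CJ}. The use of an
outer code to shrink an alignment construction, at the price of a factor
$1+\eta$, appears in the storage codes of Rawat, Tamo, Guruswami, and
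Efremenko~\cite{RTGE}. Quadratic rings split modulo an integer were recently
used by Caday~\cite{Caday} to reduce complex products to two modular ones. We
use them in the opposite direction, to lift a modular product to a number ring.

\section{Conclusion}\label{s:concl}

We have determined the asymptotic cost of multiplying vectors by a large
preprocessed matrix modulo a large prime, using floating-point products without
rounding errors. For $b\gg t$ and long dot products, row-wise schemes need about
$4b/t$ multiply--adds per coefficient, so the multimodular product is
asymptotically optimal among them whenever it attains this count. Mixing rows
with Algorithm~\ref{alg:product} brings the cost down to about $b/t$, and no
scheme can do better.

Several questions remain. The constants in Theorem~\ref{thm:main} are large, and
we have not implemented the algorithms. For $t=53$, the natural candidate is
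Corollary~\ref{cor:identity}(a) on small tiles, with interpolation points chosen
to minimize the height. We do not know whether the error term of
\eqref{eq:main} can be reached with a polynomial-time precomputation for every
prime. Finally, for $b$ slightly below $t$, the optimal row-wise cost lies
between $2$ and $3$, and we have not determined it.

\end{document}
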